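# Linear Prediction of Mixing Subweibull Time Series without Sparsity or Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lasso guarantees for dependent data rest on two kinds of assumptions. Some describe the process: its mixing rate and its tails. Others describe the regression problem: a sparse best linear predictor and a well-conditioned covariance matrix. We ask how well the best linear predictor can be learned under assumptions of the first kind alone. For a scalar subweibull series with mixing coefficients at most $2\exp(-cn^{\gamma_1})$, the minimax excess risk from $T$ observations is $e^{-L_T}$ with $L_T\asymp(\log T)^{\gamma_1/(1+\gamma_1)}$, and the lasso attains this order of $L_T$. For series of unit variance the rate is $T^{-1/(2k)}$ up to logarithms, where $k$ is an integer comparable to the mixing time. For Gaussian series it is parametric up to logarithms. In dimension $p$, with a nondegenerate innovation covariance, Gaussian series need polynomially many observations while subgaussian ones can need exponentially many. The upper bounds come from a structural fact: $\alpha$-mixing prevents linear interpolation, and so limits how flat the zeros of a spectral density can be.

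## 1 Introduction

The best linear predictor of a stationary time series exists whether or not the series follows an autoregression. Wong, Li and Tewari (2020) used this observation to give lasso guarantees that need no parametric model. They treated $\alpha$-mixing Gaussian processes and geometrically $\beta$-mixing subweibull processes, and obtained the iid rate for both.

Two of their hypotheses still concern the regression problem. The predictor based on $d$ lags must be sparse, and the bounds depend on the smallest eigenvalue of the covariance matrix of those lags. Neither hypothesis follows from mixing. Differenced white noise is $1$-dependent, yet its predictors are dense and that eigenvalue tends to zero with $d$. Do the mixing and tail assumptions alone make the best linear predictor learnable? If so, at what rate, and do the Gaussian and subweibull classes still behave alike?

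We answer these questions for the excess risk over the best linear predictor from the infinite past. With mixing coefficients at most $2\exp(-cn^{\gamma_1})$, the results are as follows.

| Class of series | Minimax excess risk | Result |
|---|---|---|
| Scalar, Gaussian | at most $(\log T)^C/T$ | Theorem 6 |
| Scalar, subweibull, unit variance | $T^{-1/(2k)}$ up to logarithms, with $k\asymp c^{-1/\gamma_1}$ | Theorem 11 |
| Scalar, subweibull | $e^{-L_T}$, with $L_T\asymp(\log T)^{\gamma_1/(1+\gamma_1)}$ | Theorem 10 |
| Dimension at least two, subweibull | does not tend to zero | Example 1 |

For scalar series, then, the lasso is uniformly consistent with no sparsity or eigenvalue condition. However, the mixing time moves from the constant into the exponent, and the two classes separate. Heavy tails are not the cause, since the lower bound in Theorem 10 uses bounded processes. Nor does the subweibull class have more autocovariance functions of full rank: each also belongs to a geometrically mixing Gaussian process (Corollary 5). The cause is that a non-Gaussian process can hide part of its spectrum in events too rare to appear in the sample.

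### 1.1 Summary of Related Work

Analyses of the lasso for time series, before and after Wong et al. (2020), retain a sparsity condition and a lower eigenvalue condition (Basu and Michailidis, 2015; Halder and Michailidis, 2022; Adamek et al., 2023). The persistence theory of Greenshtein and Ritov (2004) needs no eigenvalue condition, but it competes only with predictors of limited size.

Classical results on long autoregressions (Berk, 1974; Shibata, 1980) and the minimax bounds of Goldenshluger and Zeevi (2001) keep the spectral density away from zero. Poskitt (2007) allows non-invertibility in asymptotic results for a fixed linear process. Babayan and Ginovyan (2023) survey the effect of spectral zeros when the spectrum is known. We know of no earlier minimax rate for this problem under mixing and tail assumptions alone.

For Gaussian processes, the restrictions that mixing places on spectral zeros are classical (Helson and Sarason, 1967; Ibragimov and Rozanov, 1978). They come from decay of the correlation between past and future, which $\alpha$-mixing does not imply in general. We use instead the Kolmogorov–Yaglom duality between linear interpolation and trigonometric polynomials (Rozanov, 1967; see Lachièze-Rey, 2024, for recent developments).

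For iid data, rare points of high leverage are known to defeat every estimator that returns a linear function (Shamir, 2015; Mourtada et al., 2021). Example 1 adapts that mechanism. In a scalar series the regressors are shifts of one another, and the problem is to find how much leverage mixing permits. Tsiamis and Pappas (2021) prove exponential lower bounds for identifying the parameters of linear systems. Our Example 2 concerns prediction, where the Gaussian problem has polynomial sample complexity.

### 1.2 Organization of the Paper

Section 2 gives the setting and a master theorem for the lasso. Section 3 derives the spectral consequences of mixing. Section 4 treats Gaussian processes. Section 5 contains the minimax theorems for subweibull processes and two examples. All proofs are in the appendices.

## 2 Preliminaries

We observe $Z_1,\dots,Z_T$ from a process $(Z_t)_{t\in\mathbb Z}$ in $\mathbb R^p$. A *predictor* is an absolutely summable sequence $\Theta=(\Theta_1,\Theta_2,\dots)$ of real $p\times p$ matrices. Its risk and excess risk are

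$$R(\Theta)=\mathbb E\Big\|Z_0-\sum_{j\ge1}\Theta_jZ_{-j}\Big\|^2,\qquad \mathcal E(\Theta)=R(\Theta)-\inf R .$$

The lasso with $d$ lags is

$$\hat\Theta\in\arg\min_{\Theta_1,\dots,\Theta_d}\ \frac1{T-d}\sum_{t=d+1}^T\Big\|Z_t-\sum_{j=1}^d\Theta_jZ_{t-j}\Big\|^2+\lambda_T\|\Theta\|_1 .$$

**Definition 1.** The minimax excess risk $\mathfrak R_T(\mathcal P)$ of a class $\mathcal P$ is the infimum of all $r$ for which some estimator $\hat\Theta$ satisfies $\mathbb P(\mathcal E(\hat\Theta)>r)\le1/4$ for every process in $\mathcal P$.

An estimator may depend on the data in any way, but it returns a linear predictor. Our lower bounds make no claim about nonlinear forecasts.

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_1$, $\|\cdot\|_F$ for the entrywise $\ell_1$ and $\ell_2$ norms. Integrals and the measure $|E|$ of a set refer to the uniform probability measure on $[-\pi,\pi]$.

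Let $\Gamma(h)=\mathbb EZ_hZ_0'$ and $f(\omega)=\sum_h\Gamma(h)e^{-ih\omega}$. With $a(\omega)=I-\sum_j\Theta_je^{-ij\omega}$, the risk is $\operatorname{tr}\int afa^*$. We write $R_f$ and $\mathcal E_f$ to display the spectral density.

Let $\Sigma_d(f)$ be the covariance matrix of $(Z_1,\dots,Z_d)$. Let $S_d(f)$ be the error covariance of the best predictor with $d$ lags, and put $S(f)=\lim_dS_d(f)$. Thus $\inf R_f=\operatorname{tr}S(f)$.

**Fact 1** (Szegő–Kolmogorov; Wiener and Masani, 1957). We have $\log\det S(f)=\int\log\det f$. If $p=1$ and $f$ is a positive trigonometric polynomial, the best predictor is absolutely summable and satisfies $|a|^2=S(f)/f$.

We measure nondegeneracy by

$$\nu(f)=\int(\det f)^{1/p}.$$

For $p=1$ this is the variance. In general $\nu(f)\ge(\det S(f))^{1/p}$ by Jensen's inequality.

### 2.2 Stationarity, Tail and Mixing Assumptions

Fix positive numbers $c,\gamma_1,\gamma_2,K$, and put $b(n)=2\exp(-cn^{\gamma_1})$.

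**Assumption 1.** The process is strictly stationary with mean zero.

**Assumption 2.** For every unit vector $u$ and every $q\ge1$, $(\mathbb E|u'Z_0|^q)^{1/q}\le Kq^{1/\gamma_2}$.

**Assumption 3.** For every $n\ge1$, $\alpha(n)\le b(n)$.

Let $\mathcal A_p$ be the class of processes in $\mathbb R^p$ satisfying these assumptions, and let $\mathcal G_p$ consist of its Gaussian members. Let $\mathcal B_p\subset\mathcal A_p$ be the subclass with $\beta(n)\le b(n)$. It is defined by the mixing and subweibull assumptions of Wong et al. (2020).

The positive constants $C$ and $\kappa$ may change from line to line. They depend only on $(c,\gamma_1,\gamma_2,K)$.

### 2.3 A Master Theorem

The following is the persistence argument of Greenshtein and Ritov (2004), adapted to our setting.

**Theorem 1.** Let $Z\in\mathcal A_p$, $1\le d\le T/2$ and $\lambda_T,x\in(0,1]$. With probability at least $1-Cp^2d^3/(Tx^2)$, the lasso satisfies

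$$\mathcal E(\hat\Theta)\le\min_{\Theta}\{\mathcal E(\Theta)+\lambda_T\|\Theta\|_1\}+Cp^2x/\lambda_T^2,$$

where the minimum is over predictors with $d$ lags.

### 2.4 Proof Strategies for the Upper and Lower Bounds

By Theorem 1, it suffices to find a nearly optimal predictor with moderate coefficients. We take a predictor designed for the series plus white noise of variance $\epsilon$. Its excess risk is governed by $\int\log\det(I+\epsilon f^{-1})$, so we must control the set where $f$ is nearly singular.

For the lower bounds we flip the sign of each observation with probability of order $1/T$. Usually this leaves the sample unchanged. It nevertheless adds white noise of order $1/T$ to the spectrum, which changes the best predictor when $f$ has a flat zero.

Mixing permits a zero of order $2k$ at the price of an innovation variance of about $\exp(-Ck^{\gamma_1})$. Maximizing $\exp(-Ck^{\gamma_1})\,T^{-1/(2k)}$ over $k$ gives the rate in Theorem 10.

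### 2.5 Mixing Conditions

The coefficient $\alpha(n)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(Z_t:t\le0)$ and $B\in\sigma(Z_t:t\ge n)$. The coefficient $\beta(n)\ge\alpha(n)$ is the total variation distance between the joint law of this past and future and the product of their laws. We use the following standard facts (Bradley, 2007).

**Fact 2.**

(a) If $X$ and $Y$ are measurable with respect to this past and future, then $|\operatorname{Cov}(X,Y)|\le8\alpha(n)^{1/2}\|X\|_{L^4}\|Y\|_{L^4}$. If they are complex with modulus at most one, then $|\mathbb EXY-\mathbb EX\,\mathbb EY|\le16\alpha(n)$.

(b) If $(\xi_t)$ is iid and independent of $Z$, the mixing coefficients of a process $g(Z_t,\xi_t)$ are at most those of $Z$.

(c) The joint law of $n$ blocks separated by gaps of length $L$ is within total variation distance $n\beta(L)$ of the product of their laws (Yu, 1994).

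(d) If $(Z_t)_{t\ge n}$ becomes independent of the past after a modification on an event of probability $\delta$, then $\beta(n)\le2\delta$.

(e) For a Gaussian process, $\alpha(n)$ is at most the supremum of the correlations between linear functionals of the past and of the future (Kolmogorov and Rozanov, 1960).

By (a), there is a constant $M\ge1$, not depending on $p$, such that throughout $\mathcal A_p$

$$\|\Gamma(h)\|\le C\exp(-c|h|^{\gamma_1}/2),\qquad \sup_\omega\|f(\omega)\|\le M. \tag{1}$$

In particular $f$ is infinitely differentiable, and each derivative is bounded uniformly over the class.

## 3 Spectral Densities under $\alpha$-Mixing

When $\gamma_1<1$, the bound (1) allows a nonzero $f$ to vanish on an interval. We therefore need a consequence of mixing that goes beyond covariance decay.

**Lemma 2** (No Linear Interpolation). Let $Z\in\mathcal A_p$. Let $V$ be the coordinatewise projection of $Z_0$ onto the closed linear span of the coordinates of $\{Z_t:|t|\ge m\}$. Then

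$$\mathbb E\|V\|^2\le C_0\,p\,b(m)^{1/2},$$

where $C_0$ depends only on $K$ and $\gamma_2$.

**Remark 1.** Linearity is essential. An $\alpha$-mixing sequence can be a measurable function of $\{Z_t:|t|\ge m\}$ for every $m$ (Bradley, 1986).

**Proposition 3** (Spectral Bound). For each $\nu\in(0,1]$ there is a positive integer

$$N=N(p,\nu)\le Cp\,\{p\log(2/\nu)\}^{1/\gamma_1}$$

such that every $Z\in\mathcal A_p$ with $\nu(f)\ge\nu$ satisfies

$$\int\lambda_{\min}(f)^{-1/N}\le C\nu^{-2p/N}. \tag{2}$$

Consequently $\lambda_{\min}(\Sigma_d(f))\ge\nu^{2p}(Cd)^{-N}$ for all $d\ge1$.

Mixing thus supplies a weak eigenvalue condition of its own. It is enough to produce the predictors that Theorem 1 requires.

**Proposition 4** (Approximation). In the setting of Proposition 3, for every $d\ge1$ and $\epsilon\in(0,1]$ there is a predictor with $d$ lags such that $\|\Theta\|_F^2\le Cp/\epsilon$ and

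$$\mathcal E(\Theta)\le Cp\left\{\frac{(\log(2/\epsilon))^{1+1/\gamma_1}}{d}+N(\epsilon\nu^{-2p})^{1/N}\right\}.$$

**Corollary 5.** Let $Z\in\mathcal A_p$ with $\det f\not\equiv0$. Then $\det f$ has finitely many zeros, each of finite order. Moreover, the Gaussian process with the same autocovariances satisfies $\alpha(n)\le C_f\exp(-cn^{\gamma_1}/4)$ for some $C_f<\infty$.

## 4 Gaussian Processes under $\alpha$-Mixing

For Gaussian processes, poor conditioning has only a polylogarithmic cost.

**Theorem 6.** For $T\ge2$ and $\nu\in(0,1]$ there is an estimator such that, for every $Z\in\mathcal G_p$ with $\nu(f)\ge\nu$,

$$\mathcal E(\hat\Theta)\le\frac{C\{p\log(2T/\nu)\}^C}{T}$$

with probability at least $1-2/T$. For $p=1$ no condition on $\nu(f)$ is needed: $\mathfrak R_T(\mathcal G_1)\le(\log T)^C/T$ for $T\ge C$.

**Remark 2.** The estimator maximizes a likelihood over a finite net and then averages predictors, following ideas of Yang and Barron (1999). It is a statistical benchmark and is not computationally efficient.

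## 5 Subweibull Processes under $\alpha$- and $\beta$-Mixing

From now on the lasso uses $d=\lfloor T^{1/10}\rfloor$ and $\lambda_T=T^{-1/8}$. These choices require no knowledge of the class, and we have not optimized them.

**Proposition 7** (Lasso Bound). Let $T\ge2$ and let $Z\in\mathcal A_p$ satisfy $\nu(f)\ge\nu$, where $\nu\in(0,1]$. With probability at least $1-Cp^2T^{-1/10}$,

$$\mathcal E(\hat\Theta)\le Cp^2T^{-1/40}+CpN\big(\nu^{-2p}T^{-1/10}\big)^{1/N}.$$

For the lower bounds, let $(\xi_t)$ be iid signs, independent of $Z$, with $\mathbb P(\xi_t=-1)=1/(4T)$. The *flipped process* is $\tilde Z_t=\xi_tZ_t$. By Fact 2(b), it belongs to $\mathcal B_p$ whenever $Z$ does. Its spectral density is

$$\tilde f=(1-\eta)f+\eta\,\Gamma(0),\qquad \eta=1-\Big(1-\frac1{2T}\Big)^2\in\Big[\frac3{4T},\frac1T\Big]. \tag{3}$$

**Lemma 8** (Two-Point Bound). If $Z\in\mathcal B_1$ has variance $v>0$, then

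$$\mathfrak R_T(\{Z,\tilde Z\})\ge\frac{S(f)}{20}\,\Big|\Big\{f\le\frac v{20T}\Big\}\Big|\,\Big|\Big\{f\ge\frac vT\Big\}\Big| .$$

**Proposition 9** (Flat Zeros). For every integer $k\ge2$ there is a process in $\mathcal B_1$ with $|Z_t|\le K$ and $S(f)\ge\exp(-Ck^{\gamma_1})$ whose spectral density satisfies

$$\exp(-Ck^{\gamma_1})\,(|\omega|/\pi)^{2k}\le f(\omega)\le K^2\{(k^2+1)|\omega|\}^{2k}.$$

### 5.1 Minimax Prediction Errors

**Theorem 10** (Scalar Series). For $T\ge C$,

$$\exp\big\{-C(\log T)^{\frac{\gamma_1}{1+\gamma_1}}\big\}\le\mathfrak R_T(\mathcal B_1)\le\mathfrak R_T(\mathcal A_1)\le\exp\big\{-\kappa(\log T)^{\frac{\gamma_1}{1+\gamma_1}}\big\}.$$

The lasso attains the upper bound with probability at least $1-CT^{-1/10}$. The lower bound holds already for processes with $|Z_t|\le K$.

**Remark 3.** The infinite past is not the source of the slow rate. Proposition 4, with $\nu=1/d$ and $\epsilon=\nu^2d^{-N}$, gives $S_d(f)-S(f)\le C(\log 2d)^C/d$ throughout $\mathcal A_1$, since the bound is trivial for variances below $1/d$. Theorem 10 therefore also holds when the benchmark is the best predictor with $\lfloor T^{1/10}\rfloor$ lags.

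The hardest processes in Theorem 10 have slowly vanishing variance. When the variance is fixed, the exponent can be found exactly. Let $\mathcal U$ consist of the members of $\mathcal B_1$ with variance one. Let $2k$ be the largest order of a zero of any spectral density in $\mathcal U$. This order is even because $f\ge0$, and (2) shows that it is less than $N(1,1)$.

**Theorem 11** (Scalar Series of Unit Variance). If $k\ge1$, then for $T\ge C$,

$$\kappa\,T^{-1/(2k)}\le\mathfrak R_T(\mathcal U)\le(\log T)^C\,T^{-1/(2k)} .$$

If $\gamma_2\le2$ and $K\ge1$, then, with $C_1$ depending only on $K$ and $\gamma_2$,

$$\big\lfloor(c^{-1}\log2)^{1/\gamma_1}\big\rfloor\le k\le2(C_1/c)^{1/\gamma_1}.$$

**Remark 4.** Proposition 7 gives the lasso a polynomial rate on $\mathcal U$. We attain the exact exponent with a regularized spectral estimate, and do not claim it for the lasso. We also do not identify the best constant in the exponent of Theorem 10.

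### 5.2 Examples

**Example 1** (No Uniform Consistency in Two Dimensions). Let $\zeta_t$ be iid and symmetric on $\{0,\pm1\}$, with $\mathbb P(\zeta_t\ne0)=e^{-c}$. Put

$$Z_t=\tfrac K2(\zeta_{t-1},\,\delta\zeta_t)',\qquad\delta=1/(6\sqrt T).$$

The second coordinate predicts the first perfectly, but only through a large coefficient. Rare errors in the second coordinate would make that coefficient harmful. Appendix E deduces that $\mathfrak R_T(\mathcal B_p)\ge K^2e^{-c}/16$ for all $T$ and all $p\ge2$. The nondegeneracy condition in Proposition 7 therefore cannot be dropped when $p\ge2$.

**Example 2** (A Curse of Dimensionality). Suppose $\gamma_2\le2$, $K\ge\sqrt5$ and $c\le\log2$. Let $\zeta_t$ be iid and uniform on $\{\pm1\}^p$. Let $J$ have ones on the first subdiagonal and zeros elsewhere, and put

$$Z_t=\zeta_t-2J\zeta_{t-1}.$$

Both $Z$ and $\tilde Z$ are $1$-dependent members of $\mathcal B_p$ with innovation covariance at least $I$. Appendix E shows that

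$$\mathfrak R_T(\{Z,\tilde Z\})\ge3/4\qquad\text{whenever }T\le4^p/(128p).$$

On $\{Z\in\mathcal B_p:S(f)\succeq I\}$, reaching a small fixed excess risk thus takes exponentially many observations. By Proposition 7, $\exp(Cp^{1+1/\gamma_1}\log 2p)$ observations suffice for excess risk $1/2$. For the corresponding Gaussian class, Theorem 6 shows that polynomially many suffice.

## References

- Adamek, R., Smeekes, S. and Wilms, I. (2023). Lasso inference for high-dimensional time series. *J. Econometrics* 235.
- Babayan, N. M. and Ginovyan, M. S. (2023). Asymptotic behavior of the prediction error for stationary sequences. *Probab. Surveys* 20.
- Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43.
- Berk, K. N. (1974). Consistent autoregressive spectral estimates. *Ann. Statist.* 2.
- Bradley, R. C. (1986). A bilaterally deterministic ρ-mixing stationary random sequence. *Trans. Amer. Math. Soc.* 294.
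- Bradley, R. C. (2007). *Introduction to Strong Mixing Conditions*. Kendrick Press.
- Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12.
- Goldenshluger, A. and Zeevi, A. (2001). Nonasymptotic bounds for autoregressive time series modeling. *Ann. Statist.* 29.
- Greenshtein, E. and Ritov, Y. (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli* 10.
- Halder, S. and Michailidis, G. (2022). Optimal sparse estimation of high dimensional heavy-tailed time series. arXiv:2209.08771.
- Helson, H. and Sarason, D. (1967). Past and future. *Math. Scand.* 21.
- Ibragimov, I. A. and Rozanov, Y. A. (1978). *Gaussian Random Processes*. Springer.
- Kolmogorov, A. N. and Rozanov, Y. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* 5.
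- Lachièze-Rey, R. (2024). Rigidity of random stationary measures and applications to point processes. arXiv:2409.18519.
- Mourtada, J., Vaškevičius, T. and Zhivotovskiy, N. (2021). Distribution-free robust linear regression. arXiv:2102.12919.
- Poskitt, D. S. (2007). Autoregressive approximation in nonstandard situations: the fractionally integrated and non-invertible cases. *Ann. Inst. Statist. Math.* 59.
- Rozanov, Y. A. (1967). *Stationary Random Processes*. Holden-Day.
- Shamir, O. (2015). The sample complexity of learning linear predictors with the squared loss. *J. Mach. Learn. Res.* 16.
- Shibata, R. (1980). Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. *Ann. Statist.* 8.
- Tsiamis, A. and Pappas, G. J. (2021). Linear systems can be hard to learn. arXiv:2104.01120.
- Welch, P. D. (1967). The use of fast Fourier transform for the estimation of power spectra. *IEEE Trans. Audio Electroacoust.* 15.
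- Wiener, N. and Masani, P. (1957). The prediction theory of multivariate stochastic processes, I. *Acta Math.* 98.
- Wong, K. C., Li, Z. and Tewari, A. (2020). Lasso guarantees for β-mixing heavy-tailed time series. *Ann. Statist.* 48. arXiv:1708.01505.
- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.
- Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22.

## A Proof of the Master Theorem

Let $\Delta$ be the largest entrywise error of the empirical second moment matrix of $(Z_t,\dots,Z_{t-d})$. Each entry averages a stationary sequence with bounded fourth moments. By Fact 2(a), the covariance of that sequence at lag $h>d$ is at most $C\,b(h-d)^{1/2}$. Each entry therefore has variance at most $Cd/T$, and $\mathbb E\Delta^2\le Cp^2d^3/T$. Hence $\Delta\le x$ with the stated probability.

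On this event, the empirical risk $\hat R$ satisfies

$$|\hat R(\Theta)-R(\Theta)|\le x(p+\|\Theta\|_1)^2$$

for all predictors with $d$ lags. Let $\Theta^\circ$ minimize $R+\lambda_T\|\cdot\|_1$ among them. Comparison with zero shows that $\|\hat\Theta\|_1$ and $\|\Theta^\circ\|_1$ are at most $p(M+1)/\lambda_T$. Now use $\hat R(\hat\Theta)\le\hat R(\Theta^\circ)+\lambda_T\|\Theta^\circ\|_1$ and replace $\hat R$ by $R$ on both sides. ∎

## B Proofs for Spectral Densities

**Proof of Lemma 2.** Let $X$ be a coordinate of $Z_0$. Let $Y_-$ and $Y_+$ be finite linear combinations of coordinates at times $t\le-m$ and $t\ge m$ respectively, and put $U=X-Y_--Y_+$. Two applications of Fact 2(a) give, for real $u$,

$$1-\tfrac12u^2\,\mathbb EU^2\le|\mathbb Ee^{iuU}|\le|\mathbb Ee^{iuX}|+32\,b(m).$$

If $X^\circ$ is an independent copy of $X$, then

$$|\mathbb Ee^{iuX}|^2=\mathbb E\cos u(X-X^\circ)\le1-u^2\,\mathbb EX^2+u^4\,\mathbb EX^4 .$$

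Using $y\le(1+y^2)/2$, we obtain

$$\mathbb EX^2-\mathbb EU^2\le u^2\,\mathbb EX^4+64\,b(m)/u^2 .$$

Take $u^2=b(m)^{1/2}$. The supremum of the left side over $Y_\pm$ is the second moment of the projection of $X$. Sum over the coordinates. ∎

**Proof of Proposition 3.**

*Step I: A trigonometric polynomial.* Write $V$ as an $L^2$ limit of finite sums $\sum_{|t|\ge m}\Psi_tZ_t$. The functions $(\sum\Psi_te^{it\omega})f^{1/2}$ then converge in $L^2$ to some $G$, with

$$\int\|G\|_F^2=\mathbb E\|V\|^2,\qquad\int\|f^{1/2}-G\|_F^2=\mathbb E\|Z_0-V\|^2\le pM .$$

Put $P=(f^{1/2}-G)f^{1/2}$. Then $\int Pe^{-it\omega}=\mathbb E(Z_0-V)Z_t'=0$ for $|t|\ge m$. Thus $P$ is a matrix trigonometric polynomial of degree less than $m$, and $Q=\det P$ has degree less than $pm$. With $g=\|f^{1/2}-G\|_F^2/p$, the arithmetic–geometric mean inequality gives

$$|Q|^2\le g^p\det f\ \text{ a.e.},\qquad\int g\le M. \tag{4}$$

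*Step II: The polynomial is not small.* The set $\{\det f\ge(\nu/2)^p\}$ has measure at least $\nu/(2M)$. Also $\int\|P-f\|^2\le M\,\mathbb E\|V\|^2$. At some point of this set, therefore, $\|P-f\|\le\delta$, where $\delta^2=2M^2\,\mathbb E\|V\|^2/\nu$.

By Lemma 2 we can choose $m\le C\{p\log(2/\nu)\}^{1/\gamma_1}$, the same for the whole class, so that

$$p\,\delta\,(2M)^{p-1}\le\tfrac12(\nu/2)^p .$$

The inequality $|\det A-\det B|\le p\|A-B\|\max(\|A\|,\|B\|)^{p-1}$ then gives $\sup|Q|\ge(\nu/4)^p$.

*Step III: Negative moments.* Let $n=2pm$. After reflecting roots into the closed unit disc and adding roots at zero, we can write

$$|Q(\omega)|=A\prod_{j=1}^n|e^{i\omega}-z_j|,\qquad |z_j|\le1,\qquad A\ge2^{-n}(\nu/4)^p.$$

The integrals $\int|e^{i\omega}-z|^{-1/2}$ are bounded uniformly in $z$. Hölder's inequality therefore gives $\int|Q|^{-1/(2n)}\le C\nu^{-p/(2n)}$.

Set $N=8n$. By (4) and the Cauchy–Schwarz and Jensen inequalities,

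$$\int(\det f)^{-1/N}\le\Big(\int g^{2p/N}\Big)^{1/2}\Big(\int|Q|^{-4/N}\Big)^{1/2}\le C\nu^{-2p/N}.$$

Since $\lambda_{\min}(f)\ge M^{1-p}\det f$, this proves (2).

*Step IV: Eigenvalues.* By Markov's inequality, the set $\{\lambda_{\min}(f)\le2\nu^{2p}(Cd)^{-N}\}$ has measure at most $1/(2d)$ for a suitable $C$. A vector polynomial $u$ with $d$ terms satisfies $\sup\|u\|^2\le d\int\|u\|^2$. At least half of $\int\|u\|^2$ therefore comes from outside this set, which gives the bound on $\lambda_{\min}(\Sigma_d(f))$. ∎

We next use an elementary consequence of $1-x\le-\log x$:

$$\operatorname{tr}(B-A)\le\|B\|\log\frac{\det B}{\det A}\qquad\text{for }0\prec A\preceq B. \tag{5}$$

**Proof of Proposition 4.** By (1), the Fourier series of $f$ truncated at some degree $n\le C(\log(2/\epsilon))^{1/\gamma_1}$ is uniformly within $\epsilon$ of $f$. Adding $2\epsilon I$ gives a trigonometric polynomial $F$ with

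$$f+\epsilon I\preceq F\preceq f+3\epsilon I .$$

Let $\Theta$ be the best predictor with $d$ lags for $F$. Then

$$R_f(\Theta)+\epsilon\|\Theta\|_F^2\le\operatorname{tr}S_d(F)\le p(M+3),$$

which bounds the coefficients. By (5), it remains to bound $\log\det S_d(F)-\log\det S(f)$.

Consider a process with spectral density $F$. Let $\Sigma^\circ$ be the residual covariance of its values at times $1,\dots,d$ after projection on all times $t\le0$. Then

$$\epsilon I\preceq\Sigma^\circ\preceq\Sigma_d(F)\preceq(M+3)I .$$

Only the first $n$ values are correlated with the past, so $\Sigma_d(F)-\Sigma^\circ$ has rank at most $pn$. Successive projection gives $\det\Sigma^\circ=(\det S(F))^d$ and $\det\Sigma_d(F)=\prod_{j<d}\det S_j(F)\ge(\det S_d(F))^d$. Hence

$$\log\frac{\det S_d(F)}{\det S(F)}\le\frac{pn}d\log\frac{M+3}\epsilon .$$

Finally, Fact 1, the inequality $\log(1+x)\le Nx^{1/N}$ and (2) give

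$$\log\frac{\det S(F)}{\det S(f)}\le\int\log\det(I+3\epsilon f^{-1})\le CpN(\epsilon\nu^{-2p})^{1/N}.\qquad∎$$

**Proof of Corollary 5.** Here $\nu(f)>0$, so $(\det f)^{-1/N}$ is integrable for some $N$. Since $\det f$ is smooth, each zero has order less than $N$ and is isolated. This proves the first claim. It also gives a nonzero polynomial $q$, with all roots on the unit circle, such that $\lambda_{\min}(f(\omega))\ge|q(e^{i\omega})|^2$.

Let $U=\sum_{j\ge0}u_j'Z_j$ be a finite sum with $\mathbb EU^2\le1$, and put $u(z)=\sum u_jz^j$. Then $\int\|qu\|^2\le1$, so the coefficients of $qu$ have norm at most one. The Taylor coefficients of $1/q$ grow at most polynomially. Hence $\|u_j\|\le C_f(1+j)^D$, where $C_f$ and $D$ depend only on $f$. The same holds for sums over the past.

The correlation between linear functionals of the past and of the future at lag $n$ is therefore at most

$$C_f^2\sum_{i,j\ge0}(1+i)^D(1+j)^D\,\|\Gamma(n+i+j)\| .$$

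Apply (1) and Fact 2(e). ∎

## C Proofs for Gaussian Processes

**Proof of Theorem 6.** Write "poly" for any quantity bounded by $C\{p\log(2T/\nu)\}^C$.

*Step I: Reduction to a finite iid problem.* By Proposition 3, $\Sigma_T(f)\succeq\mu I$ throughout the class, where $\mu\le1$ and $\log(1/\mu)\le\text{poly}$. Put $\rho=(pT)^{-2}$ and $\delta=\rho\mu/2$.

By (1), the class of spectral densities contains a $\delta$-net $\mathcal N$, in the supremum of the operator norm, with $\log|\mathcal N|\le\text{poly}$. To construct it, discretize the first $C(\log(1/\delta))^{1/\gamma_1}$ autocovariance matrices and keep one member from each occupied cell.

Let $n=\lceil100\log(T|\mathcal N|)\rceil$ and $d=\lfloor T/(2n)\rfloor$. We may assume that $d\ge2$ and that (1) gives $\sum_{|h|>d}\|\Gamma(h)\|\le\delta$. Otherwise $T\le\text{poly}$, and the zero predictor suffices.

Take $n$ blocks of length $d$, separated by gaps of length $d$. Let $f_0\in\mathcal N$ be within $\delta$ of $f$. The covariance matrix of the blocks differs from $I_n\otimes\Sigma_d(f_0)$ by at most $2\delta$ in norm, hence by a relative error of at most $\rho$. By Pinsker's inequality, the two Gaussian laws are within $\rho\sqrt{pT}\le1/T$ in total variation. At this cost in probability, we treat the blocks as iid $N(0,\Sigma_d(f_0))$.

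*Step II: Maximum likelihood.* Let $\hat f$ maximize the likelihood of the blocks over $\mathcal N$. A given element is selected with probability at most the $n$th power of the Hellinger affinity between its block law and the true one. By a union bound, with probability at least $1-1/T$ the selected affinity is at least $e^{-1/100}$.

In terms of the eigenvalues $r_i$ of $\Sigma_d(\hat f)^{-1}\Sigma_d(f_0)$, this says

$$\frac12\sum_i\log\frac{1+r_i}{2\sqrt{r_i}}\le\frac1{100}.$$

Thus every $r_i$ lies in $[1/2,2]$, and $\sum_i(r_i-1-\log r_i)\le C$.

*Step III: From likelihood to prediction.* Let $\hat\Theta^{(j)}$ be the best predictor with $j$ lags for $\hat f$, and let $W_j$ be its error covariance under $f_0$. The block Cholesky factorization gives

$$\sum_i(r_i-1-\log r_i)=\sum_{j=0}^{d-1}\Big\{\operatorname{tr}\big(S_j(\hat f)^{-1}W_j\big)-p+\log\frac{\det S_j(\hat f)}{\det S_j(f_0)}\Big\}\ge\sum_{j=0}^{d-1}\log\frac{\det W_j}{\det S_j(f_0)} .$$

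Since $W_j\succeq S_j(f_0)$, the last terms are nonnegative and $\|W_j\|\le C$. By (5), $\sum_j\operatorname{tr}(W_j-S_j(f_0))\le C$.

Let $\hat\Theta$ be the average of $\hat\Theta^{(j)}$ over $d/2\le j<d$. Convexity gives

$$R_{f_0}(\hat\Theta)\le\operatorname{tr}S_{\lceil d/2\rceil}(f_0)+C/d .$$

For predictors with fewer than $d$ lags, $R_f$ and $R_{f_0}$ agree up to a factor $1\pm\rho$. The same bound therefore holds with $f$ in place of $f_0$. Proposition 4, with $\epsilon=\nu^{2p}T^{-N}$, gives $\operatorname{tr}S_{\lceil d/2\rceil}(f)-\operatorname{tr}S(f)\le\text{poly}/d$. Since $1/d\le\text{poly}/T$, the first claim follows.

*Step IV: Arbitrary scalar variance $v$.* Return zero if $Z_1^2\le T^{-3}$. Otherwise use the estimator above with $\nu=T^{-4}$.

If $v<T^{-4}$, the first option is chosen with probability at least $1-1/T$, and its excess risk is at most $v$. If $v>1/T$, the second is chosen with probability at least $1-1/T$. For intermediate $v$, either option has the required accuracy. ∎

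## D Proofs for Subweibull Processes

### D.1 Proofs Leading to Theorem 10

**Proof of Proposition 7.** Apply Theorem 1 with $x=T^{-3/10}$. Compare with the predictor of Proposition 4 for $\epsilon=T^{-1/10}$, which satisfies

$$\lambda_T\|\Theta\|_1\le\lambda_T\,p\sqrt d\,\|\Theta\|_F\le Cp^{3/2}T^{-1/40}.\qquad∎$$

**Proof of Lemma 8.** Put $w=f/(f+\tilde f)$. The risk is linear in the spectral density, so Fact 1 gives, for every $\Theta$,

$$\mathcal E_f(\Theta)+\mathcal E_{\tilde f}(\Theta)\ge S(f+\tilde f)-S(f)-S(\tilde f)=S(f+\tilde f)\big\{1-e^{\int\log w}-e^{\int\log(1-w)}\big\}.$$

By Jensen's inequality, $e^{\int\log w}\le(\int\sqrt w)^2$ and $e^{\int\log(1-w)}\le1-\int w$. The expression in braces is therefore at least the variance of $\sqrt w$.

By (3), $w\le1/16$ on $E_-=\{f\le v/(20T)\}$, and $w\ge1/3$ on $E_+=\{f\ge v/T\}$. The variance is thus at least $(3^{-1/2}-1/4)^2|E_-||E_+|\ge|E_-||E_+|/10$.

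Consequently, no predictor has both excess risks below $r=S(f)|E_-||E_+|/20$. The two samples coincide with probability at least $3/4$. Under one of the two laws, any estimator therefore has excess risk at least $r$ with probability at least $3/8$. ∎

**Proof of Proposition 9.**

*Step I: Random pulses.* Put $D=k^2+1$, and identify $x\in\mathbb R^D$ with the polynomial $x(z)=\sum_{j<D}x_jz^j$. For $k<m\le D$, let $\mathcal V_m$ be the space of polynomials of degree less than $m$ that are divisible by $(1-z)^k$. Fix an orthonormal basis of each $\mathcal V_m$.

Let $(A_s)_{s\in\mathbb Z}$ be iid vectors defined as follows. With probability $\pi_m=D^{-2}e^{-cm^{\gamma_1}}$, $A_s$ is a uniformly chosen basis vector of $\mathcal V_m$ with a uniform random sign. With the remaining probability, $A_s=0$. Set

$$Z_t=\frac KD\sum_{j=0}^{D-1}A_{t-j,\,j}.$$

This process is stationary and centered, and $|Z_t|\le K$.

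Deleting the pulses with $s\le0$ makes $(Z_t)_{t\ge n}$ independent of the past. The deletion changes it with probability at most $\sum_{m>n}m\pi_m\le e^{-cn^{\gamma_1}}$. By Fact 2(d), $Z\in\mathcal B_1$.

*Step II: Pointwise bounds.* The spectral density is $f(\omega)=(K/D)^2\,\mathbb E|A_0(e^{i\omega})|^2$. Each basis polynomial vanishes to order $k$ at $\omega=0$, and its $k$th derivative in $\omega$ is at most $D^{k+1}$ in modulus. Taylor's theorem gives the stated upper bound on $f$.

If $y$ lies in the complex span of $\mathcal V_m$ and its coefficient vector has Euclidean norm at most one, the Cauchy–Schwarz inequality gives

$$f(\omega)\ge K^2D^{-5}e^{-cm^{\gamma_1}}|y(e^{i\omega})|^2. \tag{6}$$

Taking $m=k+1$ and $y=((1-z)/2)^k$ gives the stated lower bound on $f$. Since $\int\log(\pi/|\omega|)=1$, it follows that $\int\log(1/f)\le Ck^{\gamma_1}+2k$. This completes the proof when $\gamma_1\ge1$.

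*Step III: Longer pulses when $\gamma_1<1$.* For $\pi/k\le|\omega|\le\pi$, put $l=\lceil\pi/|\omega|\rceil\le k$. The points $e^{-ij\omega}$, $0\le j\le l$, traverse an angle of at least $\pi$ in steps of at most $\pi$. Their convex hull therefore contains zero.

Choose weights $w_j\ge0$ with $\sum w_j=1$ and $\sum w_je^{-ij\omega}=0$, and set

$$y(z)=\Big(\sum_{j=0}^lw_je^{-ij\omega}z^j\Big)^k .$$

This polynomial is divisible by $(1-z)^k$. Its coefficients have $\ell_1$ norm at most one, and $y(e^{i\omega})=1$. We apply (6) with $m=kl+1\le\min(D,3\pi k/|\omega|)$ and obtain

$$\log(1/f(\omega))\le C\log k+c\,(3\pi k/|\omega|)^{\gamma_1}.$$

Because $\gamma_1<1$, the integral of this bound is at most $Ck^{\gamma_1}$. On $|\omega|<\pi/k$, the lower bound from Step II contributes at most $Ck^{\gamma_1}+2(1+\log k)$. Fact 1 now gives $S(f)\ge\exp(-Ck^{\gamma_1})$. ∎

**Proof of Theorem 10.** Put $\ell=(\log T)^{\gamma_1/(1+\gamma_1)}$, so that $\log T=\ell\cdot\ell^{1/\gamma_1}$.

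For the upper bound, take $\nu=e^{-\ell}$. If the variance is below $\nu$, Theorem 1 with $\Theta=0$ and $x=T^{-3/10}$ gives $\mathcal E(\hat\Theta)\le e^{-\ell}+CT^{-1/20}$.

Otherwise, apply Proposition 7. Here $N\le C\ell^{1/\gamma_1}$, and $\nu^{-2}T^{-1/10}\le T^{-1/20}$ for large $T$. Hence

$$\mathcal E(\hat\Theta)\le CT^{-1/40}+C\ell^{1/\gamma_1}e^{-\ell/C}\le e^{-\kappa\ell}.$$

For the lower bound, take the process of Proposition 9 with $k=\lceil\ell^{1/\gamma_1}\rceil$. Its variance satisfies $e^{-C\ell}\le S(f)\le v\le K^2$. The upper bound on $f$ gives

$$\Big|\Big\{f\le\frac v{20T}\Big\}\Big|\ge\frac1{\pi(k^2+1)}\Big(\frac v{20K^2T}\Big)^{1/(2k)}\ge e^{-C\ell}.$$

For $|\omega|\ge\pi/2$ and large $T$, we have $f\ge e^{-C\ell}4^{-k}\ge v/T$, because $\ell$ and $k$ are $o(\log T)$. Lemma 8 completes the proof. ∎

### D.2 Proof of Theorem 11

We first need a tail bound that improves near the zeros of $f$. Its proof adapts the stopping arguments of Ottaviani and Hoffmann-Jørgensen.

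**Lemma 12.** Let $Z\in\mathcal A_1$ and $L=\lfloor\sqrt T\rfloor$. Fix $\omega$, and put $Y_l=\sum_{t=1}^lZ_te^{-it\omega}$ and $Y^*=\max_{l\le L}|Y_l|$. For $T\ge C$,

$$\mathbb P\big(Y^*>(\log T)^C\sqrt{Lf(\omega)+1}\big)\le T^{-10}.$$

*Proof.* By (1), $\mathbb E|Y_l|^2\le s^2:=Lf(\omega)+C$ for $l\le L$. Choose an integer $g\le C(\log T)^{1/\gamma_1}$ with $L\alpha(g)\le T^{-11}$. By Assumption 2, there is $z\le C(\log T)^{1/\gamma_2}$ such that $\Omega=\{\max_{1\le t\le L}|Z_t|\le z\}$ has probability at least $1-T^{-11}$. Put $h=(g+1)z$ and $y=6s+h$. Let $\tau_x$ be the first $l$ with $|Y_l|>x$.

The event $E_t=\{|Y_L-Y_{(t+g)\wedge L}|\le2s\}$ has probability at least $3/4$ and depends only on times after $t+g$. On $\{\tau_y=t\}\cap E_t\cap\Omega$ we have $|Y_L|>4s$. Summing over $t\le L$ gives

$$\tfrac34\,\mathbb P(Y^*>y)\le\tfrac1{16}+2T^{-11},$$

so $\mathbb P(Y^*>y)\le1/2$.

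For $x\ge0$, the event $\{\tau_x=t,\ Y^*>x+h+y\}\cap\Omega$ implies $\max_{t+g<l\le L}|Y_l-Y_{t+g}|>y$. By stationarity, the latter event has probability at most $1/2$. Summing over $t$ again gives

$$\mathbb P(Y^*>x+h+y)\le\tfrac12\,\mathbb P(Y^*>x)+2T^{-11}.$$

Iterate this $\lceil11\log_2T\rceil$ times. ∎

*Step I: The size of $k$.* Choose $m=\lceil(C_1/c)^{1/\gamma_1}\rceil$ so that Lemma 2 gives $\mathbb EV^2<1$. The polynomial $P$ in the proof of Proposition 3 then has $\int P=1-\mathbb EV^2>0$. By (4), $\int|P|^2/f<\infty$. A zero of $f$ of order $2k$ thus forces a zero of $P$ of order at least $k$. Hence $k\le2(m-1)\le2(C_1/c)^{1/\gamma_1}$.

Conversely, let $j=\lfloor(c^{-1}\log2)^{1/\gamma_1}\rfloor$, so that $b(n)\ge1$ for $n\le j$. The standardized $j$th difference of an iid sequence of uniform signs is $j$-dependent and has a spectral zero of order $2j$. By Khintchine's inequality, it belongs to $\mathcal U$ when $\gamma_2\le2$ and $K\ge1$.

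*Step II: The lower bound.* Fix a member of $\mathcal U$ with a zero of order $2k$. By (2), $S(f)>0$ and $|\{f\ge1/T\}|\to1$. Also $|\{f\le1/(20T)\}|\ge\kappa T^{-1/(2k)}$. The flipped process belongs to $\mathcal U$, so Lemma 8 applies.

*Step III: A uniform sublevel bound.* The laws in $\mathcal U$ are tight on $\mathbb R^{\mathbb Z}$. Their weak limits remain in $\mathcal U$. Indeed, moments converge by uniform integrability, and $\beta(n)$ is a supremum over finite windows of weakly lower semicontinuous total variation distances. By (1), the spectral densities converge uniformly along a weakly convergent sequence, as does each derivative.

Compactness and the definition of $k$ give

$$\max_{0\le j\le2k}|f^{(j)}(\omega)|\ge\kappa$$

for all members of $\mathcal U$ and all $\omega$. The circle therefore splits into at most $C$ arcs, on each of which one derivative of order at most $2k$ stays above $\kappa/2$ in modulus.

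If $|u^{(j)}|\ge1$ on an interval and $j\ge1$, then $\{|u|\le x\}$ has length at most $C_jx^{1/j}$ there (Carbery et al., 1999). Hence $|\{f\le x\}|\le Cx^{1/(2k)}$ for all $x>0$. It follows that

$$\int\frac\epsilon{f+\epsilon}\le\int\log\Big(1+\frac\epsilon f\Big)=\int_0^\infty\Big|\Big\{f<\frac\epsilon{e^u-1}\Big\}\Big|\,du\le C\epsilon^{1/(2k)}. \tag{7}$$

*Step IV: The estimator.* We use the averaged tapered periodogram of Welch (1967). Let $L=\lfloor\sqrt T\rfloor$. Put $w_t=\sqrt{2/(L+1)}\,\sin(\pi t/(L+1))$ for $1\le t\le L$, and $w_t=0$ otherwise. Then $\sum w_t^2=1$ and $|w_{t+1}-w_t|\le CL^{-3/2}$. Define

$$I(\omega)=\Big|\sum_tw_tZ_te^{-it\omega}\Big|^2 .$$

We have $1-\sum_tw_tw_{t+h}=\frac12\sum_t(w_{t+h}-w_t)^2\le Ch^2/L^2$. Together with (1), this gives $|\mathbb EI(\omega)-f(\omega)|\le C/T$. Also $\mathbb EI^2\le CL^2$.

Summation by parts gives $I\le C(Y^*)^2/L$. By Lemma 12, for a suitable $B=(\log T)^C$ and each $\omega$,

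$$I(\omega)\le u(\omega):=B\{f(\omega)+1/L\}\qquad\text{with probability at least }1-T^{-10}.$$

Let $\hat f$ be the average of this statistic over $n=\lfloor T/(2L)\rfloor$ blocks of length $L$, separated by gaps of length $L$. Put

$$\epsilon=B(\log T)^2/T,\qquad F=f+\epsilon,\qquad\hat F=\hat f+\epsilon .$$

The estimator $\hat\Theta$ is the best predictor for the positive trigonometric polynomial $\hat F$.

*Step V: Relative error at one frequency.* Fix $\omega$. By Fact 2(c), we may treat the blocks as independent at a cost of $T^{-10}$ in probability. For large $T$, the variable $I\wedge u$ has mean within $C/T$ of $f$ and variance at most $uF$. Bernstein's inequality gives, with probability at least $1-T^{-9}$,

$$|\hat f-f|\le C\Big(\sqrt{\frac{uF\log T}n}+\frac{u\log T}n+\frac1T\Big).$$

Both $u\log T/(nF)$ and $1/(TF)$ are at most $C(\epsilon L+\epsilon/F)/\log T$, which tends to zero uniformly. On this event, for large $T$,

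$$|\hat F/F-1|^2\le\min\{1/4,\ \epsilon L+\epsilon/F\}.$$

Put $r=F/\hat F$ and $\phi(r)=r-1-\log r\ge0$. On the same event, $\phi(r)\le C(\epsilon L+\epsilon/F)$. Off it, $\phi(r)\le r+1/r\le CT(1+\hat f)$, which contributes at most $1/T$ to the expectation by Cauchy–Schwarz. Integrating over $\omega$ and using (7) and $k\ge1$, we obtain

$$\mathbb E\int\phi(r)\le C\big(\epsilon L+\epsilon^{1/(2k)}\big)\le(\log T)^CT^{-1/(2k)}. \tag{8}$$

*Step VI: The risk.* By Fact 1 and $x\le e^{x-1}$,

$$R_f(\hat\Theta)\le R_F(\hat\Theta)=S(\hat F)\int r\le S(F)\,e^{\int\phi(r)}=S(f)\exp\Big\{\int\log\Big(1+\frac\epsilon f\Big)+\int\phi(r)\Big\}.$$

Since $S(f)\le1$, the upper bound follows from (7), (8) and Markov's inequality. ∎

## E Verification of the Examples

**Example 1.** The process is $1$-dependent, and $\beta(1)\le2e^{-c}$ by Fact 2(d). Form a second process by adding $(K/2)\chi_t$ to the second coordinate. Here $(\chi_t)$ is an independent iid sequence, symmetric on $\{0,\pm1\}$ and nonzero with probability $1/(4T)$. Both processes are bounded in norm by $K$ and belong to $\mathcal B_2$.

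Let $\theta$ be the $(1,2)$ entry of $\Theta_1$. Each output coordinate makes a nonnegative contribution to the excess risk. The first coordinate contributes at least

$$\tfrac14K^2e^{-c}(1-\theta\delta)^2\qquad\text{and}\qquad\tfrac14K^2\Big(\frac{\theta^2}{4T}-1\Big)$$

under the two processes respectively. The first quantity is at least $K^2e^{-c}/16$ if $\theta\delta\le1/2$. The second exceeds that value if $\theta\delta>1/2$.

The samples coincide with probability at least $3/4$, so the last step in the proof of Lemma 8 applies. For $p>2$, append zero coordinates.

**Example 2.** Khintchine's inequality gives Assumption 2, and $b(1)\ge1$ gives the mixing condition. Since $J^p=0$, the moving average is invertible and $S(f)=I$. Also $I\preceq\Gamma(0)\preceq5I$. By (3), every predictor has error covariance at least $(1-\eta)I+\eta\,\Gamma(0)$ under $\tilde f$. Hence $S(\tilde f)\succeq I$.

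For a predictor $\Theta$, define matrices $E_j$ by

$$\Big(I-\sum_{j\ge1}\Theta_jz^j\Big)(I-2Jz)=I+\sum_{j\ge1}E_jz^j .$$

Then $\mathcal E_f(\Theta)=\sum_j\|E_j\|_F^2$. Multiply on the right by $\sum_{j<p}(2Jz)^j$ and compare coefficients of $z^{p-1}$. This gives

$$-(\Theta_{p-1})_{p,1}=2^{p-1}+\sum_{j=0}^{p-2}2^j(E_{p-1-j})_{p,\,j+1}.$$

If $\mathcal E_f(\Theta)\le3/4$, the Cauchy–Schwarz inequality bounds the last sum by $2^{p-2}$ in modulus. Hence $\|\Theta\|_F^2\ge4^{p-2}$.

For $T\le4^p/(128p)$, equation (3) then gives $R_{\tilde f}(\Theta)\ge\eta\,4^{p-2}\ge6p$. The zero predictor has risk at most $5p$, so $\mathcal E_{\tilde f}(\Theta)\ge p$. No predictor has excess risk at most $3/4$ under both processes, and the last step in the proof of Lemma 8 applies again. ∎
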